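\documentclass[12pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\ba}{\mathbf a}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Two Thresholds for a Sovereign Benchmark}\\[0.3em]
\textbf{A Short Proof by Marginal and Average Cost}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
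\maketitle

\begin{abstract}
\citet{DongWu2026} study institutions that adopt a government claim when a
benefit proportional to its user base covers their own cost. For a
continuous, strictly single-peaked cost density on the half-line that
vanishes at zero, they find two quality thresholds. At the first, a positive
network becomes an equilibrium. Above the second, which lies strictly
between the first and twice the first, logit revision selects that network
as the population grows and noise vanishes. This paper gives a shorter,
self-contained proof of their three theorems. The potential is the profit of
a price-taking firm, whose minimum marginal cost and minimum average cost are
the two thresholds. In their finite game, where costs are evenly spaced
quantiles, a comparison of sums with integrals replaces the asymptotic
approximation of the potential. One exponential moment then gives stationary
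selection, with finite-population bounds.
\end{abstract}

\newpage
\section{Introduction}
\label{sec:introduction}

A government bond serves as collateral only if counterparties are equipped
to accept it. Staying equipped is costly, and the expense is easier to
justify when many others incur it too. Two questions follow. How good must
the bond be for a network of users to be an equilibrium? How good must it be
for institutions that keep revising their choices, and occasionally err, to
spend most of their time in that network?

\citet{DongWu2026} show that the answers differ. Their main result, for a
single-peaked cost density that vanishes at zero, consists of three theorems.
The first counts equilibria. The second shows that the stationary logit
distribution concentrates on the maximizers of a potential when the
population is large and noise is small. The third identifies those
maximizers. This paper proves all three at full strength, together with the
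accompanying threshold bounds and the limit of expected potential. The
theorems keep their original numbers, and no result of that paper is used as
an input.

The argument is organized around a price-taking firm. Its output is the mass
of pairs of users, its price is the quality of the bond, and its cost is the
total cost of adoption. Its profit is then the potential of the game. Positive
equilibria are the outputs at which price equals marginal cost. The potential
favors a network over nonadoption when price exceeds minimum average cost.

The first step counts equilibria. A single-peaked density takes no value more
than twice, so Rolle's theorem allows at most two positive equilibria, and
only one at the existence threshold. This replaces the original
single-crossing lemma, which differentiates the density and estimates its
upper tail.

The second step treats the finite population, and most of the saving is here.
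The original proof approximates the quantile function by step functions,
handles full adoption separately by Fatou's lemma, and passes to subsequences
to carry the maximum and a potential gap over to the finite game. It then
proves concentration by counting and the expected-potential limit by an
entropy calculation. The approximation can be skipped. If $k$ adopters among
$n$ institutions are recorded as the share $k/(n+1)$, then $n+1$ times the
continuum potential bounds the finite potential from above with no error
term, and the two maxima differ by at most a constant. Both conclusions then
follow from one exponential moment. Infinite mean costs need no separate
treatment.

The third step locates the selection threshold. The original proof
differentiates the upper equilibrium branch by the implicit function theorem,
extends it to the existence threshold, and follows its potential with an
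envelope formula until the sign changes. A ratio formula for the threshold is
deduced at the end. Here that ratio, which is average cost, is the starting
point, and no equilibrium is followed as quality varies. The thresholds
differ because an average of marginal costs exceeds their minimum.

\paragraph{Related literature.}
The model, the three theorems, and both threshold formulas are due to
\citet{DongWu2026}, whose proof is the only earlier one known to me. I retain
their reduction of the equilibrium equation to a ratio, their ordering of
adopters by cost, the sign pattern that leaves two candidate maximizers, and
their one-line upper bound on the selection threshold. As in their proof, a
potential gap of order $n$ outweighs the $2^n$ profiles at small noise. A
factorization like the one used below appears in their welfare analysis,
after the selection theorem has been proved.

Critical mass in network adoption goes back to \citet{Rohlfs1974}.
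\citet{GordonEtAl2009} relate the number of equilibria to the number of modes
of the distribution of willingness to pay, and the count by Rolle's theorem
is an instance of that idea. Ordering agents by type to obtain a
one-dimensional objective is also how \citet{DuxburyMeinke2001} compute ground
states of the mean-field random-field Ising model. \citet{Peski2025} selects
among equilibria of network coordination games by maximizing a related
integral of the threshold distribution.

The remaining tools are classical. Exact potentials are those of
\citet{MondererShapley1996}, and the Gibbs formula for logit revision follows
\citet{Blume1993}. \citet{Sandholm2010} studies stationary distributions in
the large-population and small-noise limits. The geometry of marginal and
average cost is the textbook one associated with \citet{Viner1931}. The
equivalence between minimizing a ratio and signing a parametric maximum is the
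basis of fractional programming \citep{Jagannathan1966,Dinkelbach1967}. The
comparison of sums with integrals is the one behind the integral test, and
applying the Jensen and Markov inequalities to an exponential moment is
standard.

Section~\ref{sec:environment} recalls the model, Section~\ref{sec:equilibria}
introduces the two cost curves, and Section~\ref{sec:selection} states the
selection results. Appendix~\ref{app:proofs} contains the complete proofs.

\section{Environment}
\label{sec:environment}

\paragraph{Institutions.}
Each member of a unit mass of institutions decides whether to use a
government claim of quality $b>0$. When a share $A$ uses it, an institution
with cost $c$ earns $bA-c$ by adopting and zero otherwise. Costs are
distributed according to $F$.

\begin{assumption}[Single-peaked costs]
\label{ass:costs}
The distribution $F$ has a continuous density $f$ on $[0,\infty)$, with
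$f(0)=0$ and $f>0$ on $(0,\infty)$. For some $c_m>0$, the density is strictly
increasing on $[0,c_m]$ and strictly decreasing on $[c_m,\infty)$.
\end{assumption}

Assumption~1 of \citet{DongWu2026} implies this one. It also asks that $f$ be
continuously differentiable, which is not needed here. The mean cost may be
infinite.

\paragraph{Adoption costs.}
Let $Q=F^{-1}$, with $Q(0)=0$. This is a continuous, strictly increasing map
of $[0,1)$ onto $[0,\infty)$, and $Q'(A)=1/f(Q(A))$ on $(0,1)$. The cheapest
share $A$ of institutions has total cost
\[
 \Ccal(A)=\int_0^A Q(u)\dd u,\qquad 0\leq A\leq1,
\]
where $\Ccal(1)=\infty$ is allowed.

\begin{definition}[Adoption equilibrium]
A share $A\in[0,1]$ is an equilibrium if $A=F(bA)$.
\end{definition}

\section{Adoption equilibria and cost curves}
\label{sec:equilibria}

Consider a firm that produces $A^2/2$, the mass of pairs of users, at cost
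$\Ccal(A)$. Its \emph{marginal cost} and \emph{average cost} per pair are
\[
 r(A)=\frac{Q(A)}{A}\quad(0<A<1),\qquad
 \rho(A)=\frac{2\Ccal(A)}{A^2}\quad(0<A\leq1).
\]
The share $0$ is an equilibrium for every $b$, and the share $1$ never is,
since $F(b)<1$. Applying $Q$ to the equilibrium equation shows that the
positive equilibria are the solutions of $r(A)=b$.

\begin{theorem}[Counting equilibria]
\label{thm:equilibria}
Under Assumption~\ref{ass:costs}, $r$ tends to infinity at both ends of
$(0,1)$ and has a unique minimizer $A_f$. Put
\[
 b_f=r(A_f)=\min_{c>0}\frac{c}{F(c)}.
\]
There is no positive equilibrium for $b<b_f$, and $A_f$ is the only one for
$b=b_f$. For $b>b_f$ there are exactly two, $A_-(b)<A_f<A_+(b)$, and
\begin{equation}
 r<b\ \text{ on }(A_-,A_+),\qquad
 r>b\ \text{ on }(0,A_-)\cup(A_+,1).
 \label{eq:signs}
\end{equation}
\end{theorem}

A network can therefore exist as soon as price reaches the bottom of the
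marginal cost curve.\footnote{The pricing result of \citet{DongWu2026} also
uses the limit $A_+(b)\to A_f$ as $b\downarrow b_f$. It follows from
\eqref{eq:signs}, because any $A\neq A_f$ lies outside $[A_-(b),A_+(b)]$ once
$b<r(A)$.}

\paragraph{Potential as profit.}
The potential $\Pcal(A;b)=bA^2/2-\Ccal(A)$ is the firm's profit at price $b$.
It vanishes at $A=0$. For $0<A\leq1$ it can be written with either cost curve:
\begin{align}
 \Pcal(A;b)&=\int_0^A u\,[b-r(u)]\dd u,\label{eq:marginal}\\
 \Pcal(A;b)&=\frac{A^2}{2}\,[b-\rho(A)].\label{eq:average}
\end{align}
The first form tells where the potential rises, and the second tells where it
is positive. As a continuous map from $[0,1]$ to $[-\infty,b/2]$, the
potential attains its maximum. Write
\[
 G=\max_{0\leq A\leq1}\Pcal(A;b)\in[0,b/2],\qquad
 \Mcal(b)=\argmax_{0\leq A\leq1}\Pcal(A;b).
\]

\section{Revision and long-run selection}
\label{sec:selection}

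\subsection{Stationary selection in a finite population}

The finite game has $n\geq2$ institutions, with costs $c_i=Q(i/(n+1))$ for
$i=1,\dots,n$. A profile $\ba\in\{0,1\}^n$ has adoption share
$A_n(\ba)=\frac1n\sum_i a_i$, and institution $i$ gains
\[
 g_i(\ba)=\frac bn\sum_{j\neq i}a_j-c_i
\]
by adopting. Institutions revise at the jumps of independent unit-rate Poisson
processes. At noise level $\eta>0$, a revising institution adopts with
probability $e^{g_i/\eta}/(1+e^{g_i/\eta})$ and stays out otherwise.

\paragraph{The invariant distribution.}
Define
\[
 \Phi_n(\ba)=\frac bn\sum_{i<j}a_ia_j-\sum_i c_ia_i,\qquad
 \mu_{n,\eta}(\ba)=\frac{e^{\Phi_n(\ba)/\eta}}{Z},\qquad
 Z=\sum_{\ba}e^{\Phi_n(\ba)/\eta}.
\]
Switching $a_i$ from $0$ to $1$ adds $g_i$ to $\Phi_n$ and so multiplies
$\mu_{n,\eta}$ by $e^{g_i/\eta}$. This factor is also the rate of that switch
divided by the rate of its reversal. Hence $\mu_{n,\eta}$ satisfies detailed
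balance. Every single switch has positive rate, so the chain is irreducible
and $\mu_{n,\eta}$ is its only invariant distribution.

\begin{theorem}[Concentration on potential maximizers]
\label{thm:logit}
Let Assumption~\ref{ass:costs} hold and let $b>0$. For all $n\geq2$ and
$\eta>0$,
\begin{equation}
 \bigl|\E_{\mu_{n,\eta}}[\Phi_n/n]-G\bigr|\leq\frac{3b}{n}+\eta\log2.
 \label{eq:mean}
\end{equation}
For each $\delta>0$ there is $\gamma>0$, depending only on $F$, $b$, and
$\delta$, such that for all $n\geq\max\{2,2/\delta\}$ and $\eta>0$,
\begin{equation}
 \mu_{n,\eta}\bigl(\dist(A_n,\Mcal(b))\geq\delta\bigr)
 \leq2^n e^{(3b-n\gamma)/\eta}.
 \label{eq:tail}
\end{equation}
Both bounds tend to zero as $n\to\infty$ along any positive sequence
$\eta=\eta_n\to0$. In particular, if $\Mcal(b)$ is a single point, stationary
adoption converges to it in probability.
\end{theorem}

The limits are those obtained by \citet{DongWu2026}, and they place no
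restriction on the relative speeds of $n$ and $\eta_n$. The bounds come from
evaluating the continuum potential on the grid that defines the costs. On
that grid it overstates the benefit of every finite network and understates
its cost. A share with low continuum potential therefore has low finite
potential, whichever institutions make it up.

\subsection{The selection threshold}

It remains to find the firm's best output. It shuts down when price is below
minimum average cost. At a higher price it operates at the larger of the two
outputs where price equals marginal cost.

\begin{theorem}[Selection at minimum average cost]
\label{thm:thresholds}
Under Assumption~\ref{ass:costs}, the minimum
\[
 b_p=\min_{0<A<1}\frac{2\Ccal(A)}{A^2}
\]
exists and satisfies $b_f<b_p<2b_f$. It is attained only at
$A_p=A_+(b_p)>A_f$, and $b_p$ is the unique threshold for which
\[
 \Mcal(b)=
 \begin{cases}
  \{0\},&b<b_p,\\
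  \{0,A_p\},&b=b_p,\\
  \{A_+(b)\},&b>b_p.
 \end{cases}
\]
\end{theorem}

By Theorem~\ref{thm:logit}, as the population grows and noise vanishes,
stationary adoption tends in probability to $0$ when $b<b_p$ and to $A_+(b)$
when $b>b_p$. For $b_f\leq b<b_p$, price can match marginal cost but cannot
cover average cost. A network is then an equilibrium without being selected.

Because the comparison between the two potentials holds at every population
size, the proof also gives a statement for fixed $n$.

\begin{corollary}[Nonadoption in a fixed population]
\label{cor:fixed}
Under Assumption~\ref{ass:costs}, let $0<b\leq b_p$ and fix $n\geq2$. The
profile $\mathbf 0$ is the only maximizer of $\Phi_n$, and
$\mu_{n,\eta}(\mathbf 0)\to1$ as $\eta\downarrow0$.
\end{corollary}

The corollary includes $b=b_p$. It does not determine the weights on $0$ and
$A_p$ at that quality when $n$ and $\eta$ move together.

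\section{Conclusion}

The existence and selection thresholds of \citet{DongWu2026} are the minima of
a marginal cost curve and of its average. The proof also separates the roles
of the assumptions. The shape of the density determines the equilibria and the
potential maximizers, while concentration on those maximizers uses only that
costs are nonnegative, ordered quantiles. The applications in that paper to
noiseless adjustment, debt supply, transfers, and pricing are not revisited
here.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Marginal cost and equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:equilibria}]
The function $r$ is positive and continuous, and $r(F(c))=c/F(c)$. This ratio
tends to infinity as $c\to\infty$ because $F\leq1$, and as $c\downarrow0$
because $F(c)/c\to f(0)=0$. So $r$ attains a positive minimum $b_f$, and
$r=b$ has no solution for $b<b_f$.

Put $h(A)=Q(A)-bA$. Since $f$ takes no value more than twice,
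$h'(A)=1/f(Q(A))-b$ has at most two zeros in $(0,1)$. Suppose
$A_1<\dots<A_m$ solve $r=b$. Then $h$ vanishes at $0,A_1,\dots,A_m$, and
Rolle's theorem puts a zero of $h'$ strictly inside each of the $m$ gaps.
Hence $m\leq2$. If $b=b_f$, then $h\geq0$, so each $A_j$ is a further zero of
$h'$. In that case $2m\leq2$, and the minimizer $A_f$ is unique.

For $b>b_f$, the intermediate value theorem gives a solution on each side of
$A_f$, and there can be no others. Thus $r-b$ has constant sign on each of
the three intervals in \eqref{eq:signs}. It is negative on the middle one,
which contains $A_f$, and positive on the outer two, where $r$ is unbounded.
\end{proof}

\subsection{The finite potential and concentration}

Fix $b>0$ and $n\geq2$, and write $N=n+1$.

\begin{lemma}[Comparison of potentials]
\label{lem:comparison}
Under Assumption~\ref{ass:costs}, every profile $\ba$ with $k$ adopters
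satisfies $\Phi_n(\ba)\leq N\Pcal(k/N;b)$, strictly if $k\geq1$. Some profile
satisfies $\Phi_n(\ba)\geq NG-3b$.
\end{lemma}

\begin{proof}
Let $S_k=c_1+\dots+c_k$. A profile with $k$ adopters has
\begin{equation}
 \Phi_n(\ba)\leq\frac{b\,k(k-1)}{2n}-S_k,
 \label{eq:ordered}
\end{equation}
with equality when the first $k$ institutions adopt. Since $Q$ is increasing,
$c_i=Q(i/N)$ lies between the averages of $Q$ over $[(i-1)/N,i/N]$ and
$[i/N,(i+1)/N]$. Summing, and using $Q\geq0$, gives
\[
 N\Ccal(k/N)\leq S_k\leq N\Ccal((k+1)/N).
\]
The left inequality and $(k-1)/n<k/N$ turn \eqref{eq:ordered} into the first
claim.

For the second, take $A\in\Mcal(b)$ and let the first
$k=\max\{\lfloor NA\rfloor-1,0\}\leq n$ institutions adopt. Either $k=0$ or
$(k+1)/N\leq A$, so $S_k\leq N\Ccal(A)$. Also $k+2\geq NA$, so
\[
 \frac{k(k-1)}{n}\geq\frac{k(k-1)}{N}
 =\frac{(k+2)^2-(5k+4)}{N}\geq NA^2-5.
\]
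Equality in \eqref{eq:ordered} now gives
$\Phi_n(\ba)\geq N\Pcal(A;b)-5b/2\geq NG-3b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logit}]
Let $D=NG-\Phi_n$. Lemma~\ref{lem:comparison} gives $D\geq0$ and
$Z\geq e^{(NG-3b)/\eta}$. Every profile contributes the same amount to the
expectation of $e^{D/\eta}$, so
\begin{equation}
 \E_{\mu_{n,\eta}}\bigl[e^{D/\eta}\bigr]
 =\frac{2^ne^{NG/\eta}}{Z}\leq2^ne^{3b/\eta}.
 \label{eq:moment}
\end{equation}
By Jensen's inequality, $0\leq\E_{\mu_{n,\eta}}[D]\leq3b+n\eta\log2$. This
gives \eqref{eq:mean}, because $\Phi_n/n-G=(G-D)/n$ and $0\leq G\leq b/2$.

By continuity, there is $\gamma>0$ with $\Pcal(A;b)\leq G-\gamma$ on the
compact, possibly empty, set of shares $A$ with
$\dist(A,\Mcal(b))\geq\delta/2$. For $n\geq2/\delta$, the shares $k/n$ and
$k/N$ differ by at most $1/N<\delta/2$. So $\dist(A_n,\Mcal(b))\geq\delta$
puts $k/N$ in that set, and Lemma~\ref{lem:comparison} gives
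$D\geq N\gamma\geq n\gamma$. Markov's inequality applied to \eqref{eq:moment}
gives \eqref{eq:tail}. Finally, if $\eta_n\to0$, then
$(n\gamma-3b)/\eta_n\geq n\log4$ for large $n$, and the bound in
\eqref{eq:tail} is then at most $2^{-n}$.
\end{proof}

\subsection{Average cost and the selection threshold}

\begin{proof}[Proof of Theorem~\ref{thm:thresholds}]
Average cost is a weighted mean of marginal cost over $(0,A)$:
\[
 \rho(A)=\int_0^A r(u)\,\frac{2u}{A^2}\dd u.
\]
By Theorem~\ref{thm:equilibria}, it therefore exceeds $b_f$ everywhere and
tends to infinity as $A\downarrow0$. Being continuous from $(0,1]$ to
$(0,\infty]$, it attains a minimum $b_p>b_f$ on $(0,1]$. Since
$\Ccal(A)<AQ(A)$ on $(0,1)$, we also have $b_p\leq\rho(A_f)<2r(A_f)=2b_f$.

Formula \eqref{eq:average} now shows that
\[
 \Mcal(b)=\{0\}\ \text{ if }b<b_p,\qquad
 \Mcal(b_p)=\{0\}\cup\argmin\rho,\qquad
 0\notin\Mcal(b)\ \text{ if }b>b_p.
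\]
For $b\geq b_p>b_f$, formula \eqref{eq:marginal} and the signs in
\eqref{eq:signs} show that the potential strictly falls on $[0,A_-]$, rises
on $[A_-,A_+]$, and falls on $[A_+,1]$. So the nonempty set $\Mcal(b)$ is
contained in $\{0,A_+(b)\}$. It follows that $\Mcal(b)=\{A_+(b)\}$ for
$b>b_p$, and that the only minimizer of $\rho$ is $A_+(b_p)\in(A_f,1)$. The
threshold is unique because $\Mcal(b)$ has two elements only at $b=b_p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
For $b\leq b_p$, Theorem~\ref{thm:thresholds} gives $G=0$. By
Lemma~\ref{lem:comparison}, $\Phi_n(\ba)<0=\Phi_n(\mathbf 0)$ for every
$\ba\neq\mathbf 0$. Hence $\mu_{n,\eta}(\mathbf 0)=1/Z\to1$ as
$\eta\downarrow0$.
\end{proof}

\end{document}
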